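# Perfect privacy between players in multi-agent multi-armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ players share a bandit and observe each other only through collisions, how much must one player learn about the rewards of the others? We show that the answer is nothing. We give an algorithm with logarithmic regret under which the distribution of everything a player sees does not depend on the other players' rewards. It needs no trusted party, side channel or computational assumption. Its regret is asymptotically $M$ times the centralised optimum, and we prove that this constant is the best possible. We also prove that every consistent policy with this guarantee gives each player an equal expected share of each of the best arms. Thus privacy forces time division fair sharing.

## 1. Introduction

In the stochastic $N$-armed bandit problem (Lai and Robbins, 1985), each arm $a\in[N]$ pays Bernoulli rewards with an unknown mean $\mu_a$. We let $\Theta$ be the set of vectors $\theta=(\mu_1,\dots,\mu_N)\in(0,1)^N$ with distinct coordinates.

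In the distributed version (Liu and Zhao, 2010), $M$ players pull arms simultaneously, where $2\le M<N$. Players who choose the same arm notice the collision and earn nothing. Write $S(\theta)$ for the set of the $M$ best arms, $\mu_\star$ for the $M$-th largest mean, and $r_{t,p}$ for the reward of player $p$ at time $t$. The regret is

$$R_T(\theta)=T\sum_{a\in S(\theta)}\mu_a-\mathbb E_\theta\sum_{t=1}^T\sum_{p=1}^M r_{t,p}. \tag{1}$$

A policy is *consistent* if $R_T(\theta)=o(T^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$. For a consistent central controller, the optimal coefficient of $\log T$ is

$$C(\theta)=\sum_{a\notin S(\theta)}\frac{\mu_\star-\mu_a}{\mathrm{kl}(\mu_a,\mu_\star)}, \tag{2}$$

where kl is the Bernoulli relative entropy (Anantharam et al., 1987).

Tossou and Dimitrakakis (2015) name two observers from whom a player's rewards should be hidden: an outsider who sees actions, and another player who sees collisions. They protect against both with the same noise, so their regret bounds diverge as the privacy parameter $\epsilon$ tends to zero. Against the outsider this is unavoidable, since actions that do not depend on rewards cannot learn.

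We ask whether it is also unavoidable against another player. One might expect so, because players who want the same arm must make way for each other. However, we show that $\epsilon=0$ is achievable, and that **the optimal coefficient of $\log T$ is then exactly $M\,C(\theta)$**. The guarantee concerns players who follow the protocol and do not pool their observations.

Section 2 reviews earlier work and the tools we borrow. Section 3 defines the privacy requirement, builds a private schedule (Section 3.1) and uses it for learning (Section 3.2). Section 4 gives the lower bounds and Section 5 concludes. Every proof that is only sketched in the text is given in full in the appendix.

## 2. Related work

Liu and Zhao (2010) introduced time division fair sharing (TDFS), in which the players take turns on the best arms. Strengthening their lower bound, Besson and Kaufmann (2018) stated that decentralised policies with equal shares have regret at least $(MC(\theta)-o(1))\log T$. Boursier and Perchet (2019) showed that both bounds fail in general, because collisions can carry messages. Proutiere and Wang (2019) then attained $C(\theta)$. Our results identify the Besson–Kaufmann constant as the exact price of perfect privacy, and derive equal shares instead of assuming them.

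For a single learner with visible actions, Azize et al. (2025) determine the optimal regret under $\epsilon$-differential privacy. Each suboptimal arm contributes at least $1/\epsilon$ to the coefficient of $\log T$. Luu (2026) shows that when each person's own arm is hidden, the non-private coefficient is attainable if and only if $\epsilon\log T\to\infty$. Neither model permits learning at $\epsilon=0$. In the multi-player algorithm of Leshem (2023), samples are never transmitted, but all players learn the outcomes of tests that depend on them.

Privacy against each participant separately is the marginal differential privacy of Kannan et al. (2015). At $\epsilon=0$ it is a no-signalling condition on single players (cf. Popescu and Rohrlich, 1994). We achieve it with a standard primitive and two classical facts.

**Definition 1 (Oblivious transfer)** *A sender has bits $m_0,m_1$ and a receiver has a bit $c$. In an oblivious transfer, the receiver obtains $m_c$ and nothing else is revealed to anybody.*

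**Fact 1 (Kőnig, 1916)** *The edges of a bipartite graph with maximum degree $M$ can be coloured with $M$ colours so that edges sharing a vertex have different colours. Such a colouring can be found in polynomial time.*

**Fact 2 (Goldreich et al., 1987; Goldreich, 2004, Chapter 7)** *Suppose every pair of players has a private channel and ideal oblivious transfer. Let a Boolean circuit take an input from each player and return an output to each. Then the circuit can be evaluated without error by a fixed sequence of messages and transfers, of length polynomial in $M$ and the circuit size. For every input vector, the law of what a player sees depends only on its own input and output.*

It is known that oblivious transfer can be obtained from simple functions and noisy correlations (Kilian, 1991; Ahlswede and Csiszár, 2007). We need a version with no error and no leakage, so we construct one directly, using the masking idea of Beaver (1991). For $M\ge3$, private channels alone would suffice (Ben-Or et al., 1988).

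## 3. Peer-private distributed multi-armed bandits

The players know $N$, $M$ and their own indices. In each round, a player observes whether it collided. If it is alone on its arm, we say that it *holds* the arm.

A player who holds an arm draws a reward from its own *source*. This is any rule giving the probability of reward 1 as a function of the arm and of that player's earlier actions, collisions and rewards. Every $\theta\in\Theta$ is a source, and so is every fixed table of rewards. In (1), all players have the source $\theta$.

The *view* $V_{T,p}$ consists of the random draws, actions, collision observations and rewards of player $p$ up to time $T$. Any shared randomness belongs to every view.

**Definition 2 (Peer privacy)** *A policy is $\delta$-peer-private if, for all $p$, $T$, events $B$, and vectors of sources $\boldsymbol s,\boldsymbol s'$ with $s_p=s'_p$,*

$$\left|\mathbb P_{\boldsymbol s}(V_{T,p}\in B)-\mathbb P_{\boldsymbol s'}(V_{T,p}\in B)\right|\le\delta .$$

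*It is perfectly peer-private if $\delta=0$.*

The definition protects the entire reward sequences of all the other players at once.

### 3.1 Private time division by edge colouring (`Schedule`)

Under TDFS, each player cycles through the $M$ arms that it believes to be best. Players with different beliefs may collide, which reveals the disagreement. Our starting point is that *any* $M$ lists of $M$ arms can be cycled through without collisions, in a way that tells no player anything about the other lists.

---
**Algorithm 1** Private time division (`Schedule`)

Player $p$ supplies a list $L_p\subset[N]$ of $M$ arms and a fresh uniform permutation $\tau_p$ of $[M]$. The players evaluate the following map using Fact 2.

1. Join each player $p$ to every arm of $L_p$. All degrees are at most $M$.
2. Colour the edges by a fixed rule, using Fact 1. Let $\chi_p(i)$ be the arm joined to $p$ in colour $i$.
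3. Return the bijection $\pi_p=\chi_p\circ\tau_1\circ\cdots\circ\tau_M:[M]\to L_p$ to player $p$ alone.

---

The evaluation itself must be carried out by pulling arms. Call the *trace* of a player its view with the rewards omitted.

**Lemma 3** *Using only collisions, any player can send a bit to any other in one round. Any two players can perform an error-free oblivious transfer in $O(M)$ expected rounds. In both cases, for all inputs, the law of each player's trace depends only on its own input and output, if it has any.*

**Proof** [Sketch] Two players pull at random among three arms, identified with $\mathbb F_3$. If they do not collide, their arms differ by a sign that neither of them knows. Three such signs can mask one multiplication in $\mathbb F_3$, which is enough for a transfer. ■

**Lemma 4** *`Schedule` takes $K$ rounds in expectation, where $K$ is polynomial in $N$ and does not depend on the lists. For each $i$, the arms $\pi_1(i),\dots,\pi_M(i)$ are distinct. The joint law of $\pi_p$ and the trace of player $p$ depends only on $L_p$.*

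**Proof** The arms are distinct because they belong to one colour class. The running time follows from Facts 1 and 2 and Lemma 3.

Each use of Lemma 3 has fresh randomness and returns the ideal output. Hence, given all lists and permutations, the law of the trace of $p$ depends only on $(L_p,\tau_p,\pi_p)$. Since $M\ge2$, the product $\tau_1\circ\cdots\circ\tau_M$ is uniform given $\tau_p$. So, whatever the other lists are, $\pi_p$ is a uniform ordering of $L_p$, independent of $\tau_p$. ■

### 3.2 Perfectly private algorithm with confidence bounds (`UCB-Oblivious`)

Let `Play`$(L,n)$ mean calling `Schedule` with the list $L$ and then making $n$ *passes* through $\pi_p(1),\dots,\pi_p(M)$. This yields $n$ samples of each arm in $L$. Rewards received during `Schedule` are ignored.

The timing of the calls must not depend on the data, and we can afford only $o(\log T)$ of them. We therefore use a fixed sequence of rapidly growing epochs, in the spirit of batched bandits (Jin et al., 2021). A player explores by replacing its weakest arm, as in Proutiere and Wang (2019), and decides when to stop with the confidence bounds of Garivier and Cappé (2011). Put

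$$\ell_k=\lceil e^{k^4}\rceil,\qquad f_k=(k+1)^4+k,$$

and let $\mathrm{kl}^+(y,x)$ equal $\mathrm{kl}(y,x)$ if $y<x$, and $0$ otherwise.

---
**Algorithm 2** Perfectly private distributed bandit (`UCB-Oblivious`), for one player

Set $I_1=[M]$. For each arm $a$, keep a *trial record* across epochs, with length $n_a$ and mean $\hat\mu_a$. It starts empty. Break ties by arm index.

**for** epochs $k=1,2,\dots$ **do**

1. `Play`$(I_k,\ell_k)$. For $b\in I_k$, let $\hat\nu_b$ be the mean of these $\ell_k$ samples. Let $b_k$ minimise $\hat\nu_b$, and set $x_k=\hat\nu_{b_k}-1/k$.
2. Call an arm $a\notin I_k$ *open* while $n_a=0$ or $n_a\,\mathrm{kl}^+(\hat\mu_a,x_k)<f_k$.
3. For each $a\in[N]$, repeat the following $k^2$ times.
   - If $a\notin I_k$ and $a$ is open, `Play`$((I_k\setminus\{b_k\})\cup\{a\},\,k^3)$ and append the samples of $a$ to its record.
   - Otherwise, `Play`$(I_k,k^3)$.
4. Score the arms of $I_k$ by $\hat\nu$ and the open arms by $\hat\mu$. Let $I_{k+1}$ consist of the $M$ highest scorers.

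---

We begin with the privacy guarantee.

**Theorem 5** *Algorithm 2 is perfectly peer-private.*

**Proof** All players make the same sequence of calls, with the same numbers of passes. Condition on the past of all players at the start of a call. The list $L_p$ is a function of the view of $p$. By Lemma 4, the law of its trace during `Schedule`, including the duration and $\pi_p$, depends only on $L_p$. In the passes that follow, $p$ plays according to $\pi_p$ and never collides. Throughout, its rewards are drawn from $s_p$ given its own history.

Thus the conditional law of the next part of its view depends only on its earlier view and on $s_p$. Induction over the calls proves the claim. ■

For the regret, we first show that a player rarely starts an epoch with the wrong arms. Implied constants may depend on $N$ and $\theta$.

**Lemma 6** *If a player has source $\theta\in\Theta$, then $\mathbb P(I_k\ne S(\theta))=O(k^6e^{-k^4-k})$.*

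**Proof** [Sketch] An optimal arm outside $I_{k-1}$ stays open unless its confidence bound fails. An arm that stays open receives $(k-1)^5$ samples, which suffices to rank it correctly. ■

**Theorem 7** *Under Algorithm 2, if player $p$ has source $\theta\in\Theta$, then whatever the other sources are,*

$$\limsup_{T\to\infty}\frac1{\log T}\left(\frac TM\sum_{a\in S(\theta)}\mu_a-\mathbb E\sum_{t=1}^T r_{t,p}\right)\le C(\theta). \tag{3}$$

*In particular, $\limsup_T R_T(\theta)/\log T\le M\,C(\theta)$.*

**Proof** [Sketch] There are $O(\log^{3/4}T)$ calls to `Schedule`, and wrong lists $I_k$ have finite total expected cost. Each suboptimal arm $a$ is tried about $\log T/\mathrm{kl}(\mu_a,\mu_\star)$ times, at cost $\mu_\star-\mu_a$ each. ■

Inequality (3) also covers players with different means. Each earns the average of its own $M$ best arms, up to logarithmic regret, and no player learns anything about another's preferences.

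## 4. Lower bounds

Algorithm 2 shares the best arms equally, has every player explore for itself, and uses more than public messages. We now show that all three features are necessary. Let $n_{p,a}(T)$ be the number of rounds up to $T$ in which $p$ holds $a$.

**Theorem 8 (Privacy forces fair sharing)** *For every consistent $\delta$-peer-private policy, and all $\theta\in\Theta$, $p\in[M]$, $a\in S(\theta)$ and $\alpha>0$,*

$$\left|\mathbb E_\theta\, n_{p,a}(T)-T/M\right|\le 3M^2\delta\,T+o(T^\alpha).$$

**Proof** [Sketch] Suppose a player took a larger share of an arm under one instance than under another, with the arm optimal in both. Give that player the first instance and the others the second. Nobody can notice, so the shares of the arm add up to more than one. Hence shares do not depend on the instance, and exchanging one optimal arm at a time shows that they are equal. ■

Equal expected shares do not by themselves make every player explore. For example, the players could draw ranks once and leave exploration to the last of them. The next proof rules out all such arrangements.

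**Theorem 9** *For every consistent $\delta$-peer-private policy and every $\theta\in\Theta$,*

$$\liminf_{T\to\infty}\frac{R_T(\theta)}{\log T}\ge(1-5M^5\delta)\,M\,C(\theta).$$

*For $\delta=0$, this holds even if Definition 2 is required only for sources in $\Theta$.*

**Proof** [Sketch] Suppose $p$ samples a suboptimal arm $a$ too rarely. For any $j\in S(\theta)$, give the others an instance in which $a$ replaces $j$ among the best arms. Fair sharing and a change of measure show that these $M$ arms are then almost always all held, so $p$ almost never holds $j$. By privacy, the same is true under $\theta$. As $j$ was arbitrary, $p$ almost never holds an optimal arm, which contradicts consistency. ■

Theorems 5, 7 and 9 together show that $M\,C(\theta)$ is the optimal coefficient under perfect peer privacy.

Finally, call a policy *public* if, for every $T$, there is a variable $Z$, computable from each player's view, given which the views are independent under every vector of sources. This is the usual property of protocols in which players affect each other only through shared coins and broadcast messages.

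**Proposition 10** *A public, perfectly peer-private policy has $\limsup_T R_T(\theta)/T>0$ for some $\theta\in\Theta$.*

**Proof** [Sketch] Given $Z$ and the round, each arm can be held by only one player, whatever the sources. No such division of the arms separates every possible set of $M$ best arms. ■

## 5. Conclusion and future work

Players can co-ordinate with logarithmic regret while none of them learns anything about the rewards of the others. Doing so forces fair sharing and multiplies the optimal asymptotic regret by exactly $M$.

Our epochs are chosen for the asymptotic analysis, and we make no claim about performance at practical horizons. We also do not treat players who deviate from the protocol, or coalitions when $M\ge3$. Coalitions lead to a finite question that we leave open. Can one choose distinct representatives of any $M$ lists of size $M$ at random, so that the joint law for every group of players depends only on that group's lists?

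## Appendix A. Collected proofs

### A.1 Proof of Lemma 3

The two active players use arms $1,2,3$. The other $M-2$ wait on arms $4,\dots,M+1$, one each, and see no collision. To send a bit, the receiver pulls arm 1 and the sender pulls arm 1 or 2. An element of $\mathbb F_3$ is sent as two bits.

For a transfer from $P$ to $Q$, identify the three arms with $\mathbb F_3$, and index the coordinates of $\mathbb F_3^3$ by $i\in\mathbb F_3$. All arithmetic below is in $\mathbb F_3$.

*Preparation.* The players draw independent uniform vectors $u,v\in\mathbb F_3^3$. In three successive rounds, $P$ pulls $u_i$ and $Q$ pulls $v_i$. Define

$$z^P=-u-(1,1,1),\qquad z^Q=v,\qquad z=z^P+z^Q .$$

They exchange $\sum_i z_i^P$ and $\sum_i z_i^Q$. They accept if none of the three rounds had a collision and $\sum_i z_i=1$. Player $P$ tells each waiting player whether they accepted. If not, they repeat with fresh draws.

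Round $i$ has no collision exactly when $z_i\in\{0,1\}$. So they accept exactly when $z$ is a standard basis vector, whose nonzero position we call $\omega$. The vector $z$ is uniform, and is independent of each of $u$ and $v$ separately. Acceptance therefore has probability $1/9$, which gives the running time.

Given acceptance, $\omega$ is uniform and independent of each of $u$ and $v$ separately. Each player's trace in the accepted attempt is a function of its own vector. The rejected attempts are independent of the accepted one and do not involve the inputs.

*Transfer.* Let $x=m_1-m_0$. The players exchange

$$d_P=x-\sum_i i\,z_i^P,\qquad d_Q=c-\sum_i i\,z_i^Q,$$

so both learn $d=d_P+d_Q=x+c-\omega$. Then $P$ sends

$$y=m_0+x^2-\sum_i(d+i)^2z^P_i .$$

Since $\sum_i(d+i)^2z_i=(d+\omega)^2=(x+c)^2$, player $Q$ can compute

$$y+c^2-\sum_i(d+i)^2z_i^Q=m_0-2xc=m_0+xc=m_c. \tag{4}$$

*Privacy.* Fix the inputs. Then $d$ is uniform and independent of each of $u$ and $v$ separately. Apart from the rejected attempts, the trace of $P$ is a function of $(m_0,m_1,u,d)$. By (4), that of $Q$ is a function of $(c,m_c,v,d)$. The waiting players see only the number of attempts. ■

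### A.2 Proof of Lemma 6

Write $S=S(\theta)$, and let $\gamma$ be half the smallest difference between two means. The trial record of $a$ is an initial segment of an i.i.d. Bernoulli$(\mu_a)$ sequence. Let $\hat\mu_{a,n}$ be the mean of its first $n$ terms. Up to the end of epoch $k$, we have $n_a\le\sum_{j\le k}j^5\le k^6$.

Let $G_k$ be the event that $|\hat\nu_b-\mu_b|<1/k$ for all $b\in I_k$. Let $H_k$ be the event that, for every arm $a$,

- $n\,\mathrm{kl}^+(\hat\mu_{a,n},\mu_a)<f_k$ for $1\le n\le k^6$, and
- $|\hat\mu_{a,n}-\mu_a|<\gamma$ for $k^5\le n\le k^6$.

The Chernoff and Hoeffding bounds give

$$\mathbb P(G_k^c)\le 2Me^{-2\ell_k/k^2},\qquad \mathbb P(H_k^c)\le Nk^6\left(e^{-f_k}+2e^{-2\gamma^2k^5}\right). \tag{5}$$

Suppose that $k\ge1/\gamma$ and that $G_k\cap H_k$ holds. If $a\in S\setminus I_k$, then $I_k$ contains some $b\notin S$, so

$$x_k\le\hat\nu_b-1/k<\mu_b<\mu_a .$$

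As $\mathrm{kl}^+$ is nondecreasing in its second argument, $a$ stays open. Hence every arm of $S$ is scored in step 4.

An arm outside $I_k$ that is not open receives no further trials in that epoch, and so cannot reopen in it. Every arm that is open in step 4 therefore has at least $k^5$ samples. Thus every score is less than $\gamma$ away from the true mean, and $I_{k+1}=S$.

Both bounds in (5) are $O(k^6e^{-f_k})$. Since $f_{k-1}=k^4+k-1$, the lemma follows. ■

### A.3 Proof of Theorem 7

We bound the bracket in (3), replacing each reward by its conditional mean. A complete pass through a list $L$ costs

$$\sum_{a\in S}\mu_a-\sum_{a\in L}\mu_a\in[0,M].$$

A round of `Schedule` costs at most 1, and a final incomplete pass costs at most $M$. Only epochs $k\le\kappa=\lfloor(\log T)^{1/4}\rfloor+1$ can begin by time $T$. Since the charges are nonnegative, we may charge these epochs in full.

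*Scheduling.* The expected cost is at most $K\sum_{k\le\kappa}(1+Nk^2)=O(\kappa^3)$.

*Bad epochs.* Fix $\zeta\in(0,\gamma)$. Call epoch $k$ *good* if $k\ge2/\zeta$, $I_k=S$ and $G_k$ holds. Epoch $k$ contains $\ell_k+Nk^5$ passes. By Lemma 6 and (5), the passes in all epochs that are not good have total expected cost

$$O_\zeta(1)+O\Big(\sum_k k^6e^{-k}\Big)=O_\zeta(1).$$

*Good epochs.* Here $b_k$ is the $M$-th best arm and $x_k>\mu_\star-\zeta$. The only passes with nonzero cost are trials of arms $a\notin S$. Each costs $\mu_\star-\mu_a$ and adds one sample to the record of $a$.

Let $n_a^\circ$ be the last $n$ with $\hat\mu_{a,n}>\mu_a+\zeta$, or 0 if there is none. Hoeffding's inequality gives $\mathbb E n_a^\circ\le\sum_n ne^{-2n\zeta^2}<\infty$. In a good epoch $k\le\kappa$, arm $a$ is not open once

$$n_a>n_a^\circ\quad\text{and}\quad n_a\ge f_\kappa/\mathrm{kl}(\mu_a+\zeta,\mu_\star-\zeta).$$

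Samples arrive in batches of at most $\kappa^3$. So the number of trial passes of $a$ in good epochs is at most

$$n_a^\circ+\frac{f_\kappa}{\mathrm{kl}(\mu_a+\zeta,\mu_\star-\zeta)}+\kappa^3 .$$

Now $f_\kappa/\log T\to1$ and $\kappa^3=o(\log T)$. Adding the three contributions, letting $T\to\infty$ and then letting $\zeta\to0$ proves (3). Summing over the players bounds $R_T$. ■

### A.4 Proof of Theorem 8

Let $A_t$ be the set of arms held at time $t$. Then

$$R_T(\theta)=\mathbb E_\theta\sum_{t\le T}\Big(\sum_{a\in S(\theta)}\mu_a-\sum_{a\in A_t}\mu_a\Big).$$

Since $|A_t|\le M$, each arm of $A_t\setminus S(\theta)$ can be paired with a different arm of $S(\theta)\setminus A_t$. This gives

$$R_T(\theta)\ge\sum_p\sum_{a\notin S(\theta)}(\mu_\star-\mu_a)\,\mathbb E_\theta\, n_{p,a}(T). \tag{6}$$

Let $U$ be an independent uniform time in $[T]$. As $S(\theta)$ is the unique best set of at most $M$ arms, there is $c_\theta>0$ with

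$$R_T(\theta)\ge c_\theta\,T\,\mathbb P_\theta(A_U\ne S(\theta)). \tag{7}$$

Let $h_p$ be the arm held by $p$ at time $U$, if any, and put $w_p(\theta,a)=\mathbb P_\theta(h_p=a)$. By averaging over $U$, Definition 2 applies to all events determined by $(V_{T,p},U)$.

Fix a finite set $\Theta_0\subset\Theta$ that contains the instance of interest, and such that every set of $M$ arms equals $S(\phi)$ for some $\phi\in\Theta_0$. Define

$$\rho=\max_{\phi\in\Theta_0}\mathbb P_\phi(A_U\ne S(\phi)),\qquad \xi=M\delta+\rho .$$

By (7) and consistency, $\rho=o(T^{\alpha-1})$ for every $\alpha>0$.

*Step 1: shares barely depend on the instance.* Let $\theta,\phi\in\Theta_0$ and $a\in S(\theta)\cap S(\phi)$. Give $p$ the source $\phi$ and the others the source $\theta$. At most one player holds $a$. Applying Definition 2 to each player gives

$$w_p(\phi,a)+\sum_{q\ne p}w_q(\theta,a)\le1+M\delta .$$

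We also have $\sum_q w_q(\theta,a)\ge1-\rho$. Subtracting, and then exchanging the roles of $\theta$ and $\phi$, we obtain

$$|w_p(\phi,a)-w_p(\theta,a)|\le\xi. \tag{8}$$

*Step 2: shares barely depend on the arm.* When $A_U=S(\phi)$, every player holds an arm of $S(\phi)$. So, for all $\phi\in\Theta_0$,

$$1-\rho\le\sum_{a\in S(\phi)}w_p(\phi,a)\le1. \tag{9}$$

Fix $c\notin S(\theta)$. For each $a\in S(\theta)$, choose $\theta^a\in\Theta_0$ with best set $(S(\theta)\setminus\{a\})\cup\{c\}$. Compare (9) for $\theta$ and $\theta^a$, using (8) on their $M-1$ common arms:

$$|w_p(\theta,a)-w_p(\theta^a,c)|\le(M-1)\xi+\rho\le M\xi .$$

For $a,b\in S(\theta)$, (8) also gives $|w_p(\theta^a,c)-w_p(\theta^b,c)|\le\xi$. Hence the $M$ numbers $w_p(\theta,a)$, $a\in S(\theta)$, differ pairwise by at most $(2M+1)\xi$. By (9), their average is within $\xi$ of $1/M$. As $2M+2\le3M$,

$$|w_p(\theta,a)-1/M|\le3M\xi\qquad\text{for all }\theta\in\Theta_0,\ a\in S(\theta). \tag{10}$$

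Multiplying by $T$ proves the theorem. ■

### A.5 Proof of Theorem 9

We may assume $5M^5\delta<1$. Fix a player $p$, an arm $a\notin S=S(\theta)$ and $\zeta\in(0,1)$. Obtain $\theta'\in\Theta$ from $\theta$ by raising $\mu_a$ to some $\mu'>\mu_\star$, so that $a\in S(\theta')$. Take $\Theta_0$ as in A.4, containing both $\theta$ and $\theta'$, and put $\lambda=3M\xi+\delta$. From (10) and Definition 2 we have the following.

(∗) *A player with source $\phi\in\Theta_0$ holds each arm of $S(\phi)$ at time $U$ with probability within $\lambda$ of $1/M$, whatever the other sources are.*

Define

$$n=\left\lfloor\frac{(1-\zeta)\log T}{\mathrm{kl}(\mu_a,\mu')}\right\rfloor,\qquad F=\{n_{p,a}(T)\le n\}.$$

We will bound $\mathbb P_\theta(F)$. Let $\tilde\theta$ be the source that behaves like $\theta'$, except that its first $n$ rewards from arm $a$ have mean $\mu_a$. Write $\mathbb P_{s,\phi}$ for the law when $p$ has source $s$ and all the others have source $\phi$.

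*Step 1: change of measure.* Draw in advance the successive rewards that $p$ will receive from $a$. The likelihood ratio of $\mathbb P_{\tilde\theta,\phi}$ to $\mathbb P_{\theta',\phi}$ involves only the first $n$ of them. By the law of large numbers, it exceeds $T^{1-\zeta/2}$ with $\mathbb P_{\tilde\theta,\phi}$-probability $o(1)$. Hence, for every $\phi$ and every event $B$,

$$\mathbb P_{\tilde\theta,\phi}(B)\le T^{1-\zeta/2}\,\mathbb P_{\theta',\phi}(B)+o(1). \tag{11}$$

In particular, $\mathbb P_{\tilde\theta,\theta'}(a\notin A_U)\le T^{1-\zeta/2}\rho+o(1)=o(1)$. Applying (∗) to the other $M-1$ players, we get

$$\mathbb P_{\tilde\theta,\theta'}(h_p=a)\ge1/M-(M-1)\lambda-o(1). \tag{12}$$

*Step 2: changing the other players' instance.* Fix $j\in S$, and choose $\phi\in\Theta_0$ with $S(\phi)=(S\setminus\{j\})\cup\{a\}$. By privacy, replacing the others' source $\theta'$ by $\phi$ changes the left side of (12) by at most $\delta\le\lambda$. By (∗), each of the others then holds $a$ with probability at least $1/M-\lambda$. The events that different players hold $a$ are disjoint, so

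$$\mathbb P_{\tilde\theta,\phi}(a\notin A_U)\le2M\lambda+o(1). \tag{13}$$

The sources $\tilde\theta$ and $\theta$ agree until $p$ holds $a$ for the $(n+1)$-th time. The two runs can therefore be coupled to coincide on $F$, which gives

$$\mathbb P_{\theta,\phi}(F,\ a\notin A_U)\le2M\lambda+o(1).$$

Each $b\in S\setminus\{j\}$ is optimal for both $\theta$ and $\phi$, so (∗) gives $\mathbb P_{\theta,\phi}(b\notin A_U)\le M\lambda$.

*Step 3: counting.* If $p$ holds $j$, the other $M-1$ players cannot hold all $M$ arms of $S(\phi)$. A union bound over these arms yields

$$\mathbb P_{\theta,\phi}(F,\ h_p=j)\le M(M+1)\lambda+o(1).$$

This event is determined by $(V_{T,p},U)$, so its probability under $\mathbb P_\theta$ is larger by at most $\delta$. Now sum over $j\in S$. Under $\mathbb P_\theta$, player $p$ holds no arm of $S$ with probability at most $\rho$. Since $\lambda\to(3M^2+1)\delta$ and $M\ge2$,

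$$\limsup_T\mathbb P_\theta(F)\le\left[M^2(M+1)(3M^2+1)+M\right]\delta\le5M^5\delta .$$

It follows that

$$\liminf_T\frac{\mathbb E_\theta\, n_{p,a}(T)}{\log T}\ge\frac{(1-5M^5\delta)(1-\zeta)}{\mathrm{kl}(\mu_a,\mu')} .$$

Let $\zeta\downarrow0$ and $\mu'\downarrow\mu_\star$, and substitute into (6). This proves the bound.

For the last assertion, note that privacy with a source outside $\Theta$ was used only to derive (13). When $\delta=0$, applying (∗) with all sources in $\Theta$ gives $\mathbb P_{\theta',\phi}(a\notin A_U)\le M\lambda=3M^2\rho$. Then (13) follows directly from (11). ■

### A.6 Proof of Proposition 10

Fix $T$. By perfect privacy, the law of $(Z,V_{T,p})$ depends only on $s_p$. Since this holds for two different players, the law of $Z$ does not depend on the sources at all. Given $Z$, the views are therefore independent, with conditional laws $Q_p(\cdot\mid Z,s_p)$.

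For $j\in[M+1]$, choose $\phi_j\in\Theta$ with best set $[M+1]\setminus\{j\}$. Draw $Z$ and $U$ once. For every pair $(p,j)$, draw a view independently from $Q_p(\cdot\mid Z,\phi_j)$. Let $h_{p,j}$ be the arm held at time $U$ in that view, if any.

Any choice of one view per player has the law of an actual run. So, almost surely, no arm equals both $h_{p,i}$ and $h_{q,j}$ with $p\ne q$. In this sense each arm has at most one owner.

Suppose that $\{h_{p,j}:p\in[M]\}=S(\phi_j)$ for every $j$. Then all $M+1$ arms have owners, so two of them have the same owner. Choose $j$ different from both, which is possible because $M+1\ge3$. Under $\phi_j$, that owner would hold both arms at once, a contradiction. Hence

$$\sum_{j=1}^{M+1}\mathbb P_{\phi_j}(A_U\ne S(\phi_j))\ge1\qquad\text{for every }T,$$

and (7) completes the proof. ■
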